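# Online Learning of Noisy Data with Nonsmooth Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online convex learning when each instance is hidden and the learner can only request copies of it, corrupted by unknown zero-mean noise. Cesa-Bianchi, Shalev-Shwartz and Shamir (2010) obtained $\sqrt T$ regret for analytic losses from an essentially constant number of copies per round, and left the hinge loss open. We determine its minimax regret. If the number of copies must have a bounded $q$-th moment, the optimal regret in dimension $d$ is $\min\{d^{1/(2q)}T^{1-1/(2q)},\,T^{1-1/(2q+2)}\}$ up to logarithmic factors. This rate is attained in polynomial time for all convex Lipschitz losses. In particular, one copy per round on average suffices for regret $\tilde O(\sqrt{dT})$. If the number of copies must have an exponential tail, as in the original work, the optimal regret is $\Theta(T/\ln T)$. Our main algorithm treats copies as a payment for a lower noise level, and links the levels through loss corrections that preserve convexity.

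## 1 Introduction

Training data often come from imprecise measurements, while the learned predictor is judged on the true quantities. Measurements can usually be repeated, but only a few times per example. Cesa-Bianchi et al. (2010, 2011) modeled this as an online game. An adversary chooses the examples and the noise, the learner requests noisy copies of each instance, and regret is computed on the clean data. They proved that a single copy is not enough. For analytic losses, they obtained $O(\sqrt T)$ regret from a random number of copies with an exponential tail.

Their method needs unbiased gradient estimates, which they argue are unavailable when the derivative of the loss jumps. They conclude that "if online learning with noise and hinge loss is at all feasible, a rather different approach than ours will need to be taken." Existing tools give two partial answers. Their theorem, applied to a Gaussian smoothing of the hinge, gives regret $O(T/\sqrt{\ln T})$. If only the mean number of copies is restricted, occasionally averaging a large batch, as in Hu et al. (2020), gives $O(T^{3/4})$. To our knowledge, the optimal regret was not known under either restriction.

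We view copies as a payment, in the sense of the paid-features model of Merlis, Jang and Cesa-Bianchi (2025). There, a payment sets the noise level, and an additive correction turns the loss observed at one level into an estimate of the loss at any other. Their correction is explicit, because the loss is quadratic and the noise covariances are known. Ours must be measured, but it is small at expensive levels, so it can be measured rarely. The difficulty is to keep the corrected loss convex. We resolve it with a dichotomy: either the next correction can be replaced by a small affine function, or the loss is curved enough to compensate for the remaining noise.

We begin with learners whose number of copies has a bounded $q$-th moment, $q\ge1$. We prove that the minimax regret for the hinge loss is
$$\tilde\Theta\Big(\min\Big\{T\,(d/T)^{\frac1{2q}},\;T^{1-\frac1{2q+2}}\Big\}\Big).$$
This equals $\min\{\sqrt{dT},T^{3/4}\}$ under a bounded mean, and $\min\{d^{1/4}T^{3/4},T^{5/6}\}$ under a bounded second moment. The upper bound holds for all convex Lipschitz losses. The lower bound allows the learner to decide adaptively when to stop sampling.

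We next consider exponential tails, and prove that the minimax regret is $\Theta(T/\ln T)$ in every dimension $d\ge2$. The hinge loss is thus learnable under the original restriction, but the average regret cannot decay polynomially.

**Outline.** Section 2 reviews earlier work and Section 3 defines the model. Sections 4 and 5 treat moment budgets and exponential tails. Section 6 lists open questions. Complete proofs are in the appendices.

## 2 Related Work

**Paid features.** Merlis et al. (2025) prove optimal rates of $\sqrt T$ and $T^{2/3}$ for linear regression with known and unknown noise covariances. Kim, Jang and Yun (2026) obtain analogous rates for logistic regression. Both works use stochastic data and evaluate predictions on the noisy features. We also transfer losses between noise levels, but on adversarial data with a clean benchmark.

**Multilevel estimation.** Sampling the terms of a telescoping sum is the basis of multilevel Monte Carlo (Giles 2008; Rhee and Glynn 2015; Blanchet, Glynn and Pei 2019). It also appears in Cesa-Bianchi et al. (2010). Multilevel gradient methods (Hu, Chen and He 2021) require gradients at adjacent levels to be close, which fails near a kink. Multilevel estimates of function values (Sinha and Chakrabarty 2024) avoid this requirement, but they are differences of convex functions. Our stopping rule keeps both the small variance and the convexity.

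**Bandit convex optimization.** Bubeck, Lee and Eldan (2017) run exponential weights on surrogate losses adapted to the current distribution. Saha et al. (2021) find the rate $\min\{\sqrt{dT},T^{3/4}\}$ in a different problem, where the instance is known and the loss is seen through bandit feedback. Paying for errors with the slack of a convex bound is in the spirit of van der Hoeven (2020).

**Polynomial approximation and moment matching.** These are classical tools for nonsmooth functionals (Lepski, Nemirovski and Spokoiny 1999; Cai and Low 2011) and for mixtures of coins (Tian, Kong and Valiant 2017). Lee and Valiant (2021) bound the information obtained from adaptively flipped coins. In learning from few attributes, Hazan and Koren (2012) approximate a nonsmooth loss by an analytic one, and Bullins, Hazan and Koren (2016) prove limits on the attainable precision.

## 3 Setting

Let $\mathcal W$ be the unit ball of $\mathbb R^d$, let $\mathcal X$ be the unit ball of a Euclidean space, and let $T\ge2$. An adversary fixes instances $x_t\in\mathcal X$, losses $\ell_t:\mathcal W\times\mathcal X\to\mathbb R$, and noise distributions, for $t\in[T]$. The label is part of $\ell_t$. We write $f_t=\ell_t(\cdot,x_t)$.

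In round $t$, the learner picks $w_t\in\mathcal W$, incurs the unobserved loss $f_t(w_t)$, and is told $\ell_t$. It then requests copies $x_t+n$ one at a time, until it decides to stop. We denote their number by $N_t$. The noise vectors are independent, with $\mathbb E[n]=0$ and $\mathbb E\|n\|^2\le1$. Nothing else is known about them.

**Additional notation.** We write $\|v\|_\Sigma^2=v^\top\Sigma v$ and $(a)_+=\max\{a,0\}$. For a distribution $p$ and an event $A$, its probability is $p(A)$.

**Regularity assumptions.** Each $\ell_t$ is convex in $w$ and $1$-Lipschitz in each argument. The learner can compute its values, and subgradients in $w$ of norm at most one. This covers $\ell_t(w,x)=\phi_t(\langle w,x\rangle)$ for any convex $1$-Lipschitz $\phi_t$, also after a $1$-Lipschitz feature map into the unit ball. Our lower bounds use the hinge loss $(\frac14-y\langle w,x\rangle)_+$ with $y\in\{\pm1\}$. Up to scaling, this is the usual hinge loss on a ball of radius $4$.

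**Budgets.** Let $B\ge1$ be a constant. A learner has *$q$-th moment budget $B$* if $\mathbb E[N_t^q]\le B$. It has *exponential-tail budget $B$* if $\Pr(N_t>n)\le Be^{-n/B}$ for all $n$. In both cases the condition must hold for every round and every adversary.

Copies buy accuracy at a quadratic price.

**Claim 1.** *Let $b=\lceil16\ln T\rceil$ and $r=2^{-j}$ for an integer $j\ge0$. From $36b/r^2$ copies, the learner can construct a convex $1$-Lipschitz function $h$ such that $\sup_{\mathcal W}|h-f_t|\le r$ with probability at least $1-T^{-2}$.*

Two uniformly close convex functions can have very different subgradients. The next claim shows that, in the geometry of a log-concave distribution, this requires curvature on a set of constant probability.

**Claim 2.** *Let $p$ be a log-concave density on $\mathcal W$ with mean $\mu$ and covariance $\Sigma$, and let $\bar w\in\mathcal W$ satisfy $\|\bar w-\mu\|\le r$. Let $h,h'$ be convex with $\sup_{\mathcal W}|h-h'|\le3r$, and let $g,g'$ be respective subgradients at $\bar w$ of norm at most one. Set $R(w)=h(w)-h(\bar w)-\langle g,w-\bar w\rangle$. If $p(R>48r)\le0.22$, then $\|g'-g\|_\Sigma\le448r$.*

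Both claims are proved in Appendix A.

### 3.1 Regret Definition

The regret is measured on the clean instances:
$$\mathrm{Reg}(T)=\mathbb E\Big[\sum_{t=1}^Tf_t(w_t)\Big]-\min_{u\in\mathcal W}\sum_{t=1}^Tf_t(u).$$
It is always at most $2T$.

## 4 Online Learning with a Moment Budget

Fix $q\ge1$ and assume $d\le T$, since Theorem 1 below is trivial otherwise. We use noise levels $j=0,\dots,J$, with accuracies $r_j$ and purchase probabilities $\alpha_j$, and a learning rate $\eta$:
$$J=\Big\lfloor\frac{\log_2(T/d)}{2q}\Big\rfloor,\quad r_j=2^{-j},\quad \Lambda=(J+1)(48b)^q,\quad \alpha_j=\frac{4^{-qj}}{\Lambda},\quad \eta=\frac{\alpha_J}{4000\,r_J}.$$

Let $h_j$ be the approximation of $f_t$ that Claim 1 gives at accuracy $r_j$. The correction from level $j-1$ to level $j$ is $h_j-h_{j-1}$. For the square loss and plain averages of copies, its mean is the quadratic form of the difference between the two noise covariances. This is the correction of Merlis et al. (2025). For a Lipschitz loss it has size $O(r_j)$, so it tolerates a large importance weight $1/\alpha_j$. However, it is not convex.

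We therefore split each approximation at the played point $w_t$:
$$h_j(w)=h_j(w_t)+\langle g_j,w-w_t\rangle+R_j(w),\qquad g_j\in\partial h_j(w_t).\tag{1}$$
The remainder $R_j$ is convex and nonnegative. While it is mostly small under the learner's current distribution, we correct only the affine part, and Claim 2 controls the variance. Once it is large, we add it to the estimate and stop paying.

> **Algorithm 1: Exponential Weights with Paid Corrections**
>
> For $t=1,\dots,T$:
>
> 1. Let $p_t(w)\propto\exp(-\eta\sum_{s<t}\hat f_s(w))$ on $\mathcal W$. Play an estimate $w_t\in\mathcal W$ of the mean of $p_t$, accurate to $r_J$.
> 2. Draw $U$ uniformly from $[0,1]$. Set $\hat f_t=0$ and $g_{-1}=0$.
> 3. For $j=0,\dots,J$, as long as $U\le\alpha_j$:
>    - Buy $h_j$ and form $g_j,R_j$ as in (1).
>    - Add $\langle g_j-g_{j-1},w-w_t\rangle/\alpha_j$ to $\hat f_t(w)$.
>    - Estimate $p_t(R_j>24r_j)$ to accuracy $1/50$. If the estimate is at least $1/5$, add $R_j/\alpha_j$ to $\hat f_t$ and end the round.

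The mean and the probabilities are estimated by sampling from $p_t$, which uses no copies. Each estimate is allowed to fail with probability $T^{-2}$. Define the mix loss
$$M_t=-\frac1\eta\ln\mathbb E_{w\sim p_t}\big[e^{-\eta\hat f_t(w)}\big].$$

**Proposition 1.** *Each $\hat f_t$ is convex, $\mathbb E[N_t^q]\le1$, and for every $u\in\mathcal W$,*
$$\mathbb E[f_t(w_t)-f_t(u)]\le\mathbb E[M_t-\hat f_t(u)]+2500(J+1)r_J.$$

*Proof sketch.* Averaged over $U$, the affine corrections telescope. Stopping at level $j$ leaves a bias of $2r_j$, which may be far larger than $r_J$. But early stopping means that $R_j>24r_j$ on a sixth of the mass of $p_t$, while $R_j(w_t)=0$. This raises the expected mix loss by $2r_j$ and cancels the bias. Before stopping, Claim 2 shows that each affine correction has standard deviation $O(r_j)$ under $p_t$. ∎

**Theorem 1.** *Algorithm 1 has $q$-th moment budget $1$, and*
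$$\mathrm{Reg}(T)=O\Big(T\,(d/T)^{\frac1{2q}}\ln^{q+2}T\Big),$$
*where the constant depends only on $q$.*

*Proof sketch.* The mix losses telescope to the estimated loss of a near-optimal comparator, plus $d\ln T/\eta$. The choice of $J$ balances this term against $Tr_J$. ∎

**Tractability.** Since every $\hat f_s$ is convex, $p_t$ is log-concave. Its logarithm is Lipschitz with constant at most $2\eta T(J+2)/\alpha_J$, which is polynomial in $T$. It can be evaluated, up to normalization, from at most $T$ stored losses. Hence $p_t$ can be sampled to any inverse-polynomial total variation error in polynomial time (Lovász and Vempala 2007). As $r_J\ge T^{-1/2}$, polynomially many samples give all the required estimates. The algorithm thus runs in polynomial time.

**High dimensions.** When $d>T^{1/(q+1)}$, a single noise level is better. The next bound is the batching method of Hu et al. (2020), run on a random subset of rounds.

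**Proposition 2.** *There is an efficient learner with $q$-th moment budget $1$ and regret $O(T^{1-1/(2q+2)})$, where the constant depends only on $q$.*

**Statistical efficiency.** The better of these two bounds is optimal up to the logarithmic factor in Theorem 1.

**Theorem 2.** *Let $d\ge2$ and $q\ge1$. For every learner with $q$-th moment budget $B$, there is a sequence of examples with the hinge loss on which*
$$\mathrm{Reg}(T)\ge c\,\min\Big\{T\,(d/T)^{\frac1{2q}},\;T^{1-\frac1{2q+2}}\Big\},$$
*where $c>0$ depends only on $q$ and $B$.*

*Proof sketch.* Each coordinate of the best predictor is determined by the median of a hidden perturbation of size $\delta$. The perturbation follows one of two laws, which have different medians but share their first $\lceil q\rceil$ moments. We show that any stopping rule then gains $O(\delta^{2q}\mathbb E[N_t^q])$ information per round. Learning $k$ coordinates requires $T\delta^{2q}\gtrsim k$, and the norm constraint permits any $k\le\min\{d-1,\delta^{-2}\}$. ∎

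## 5 Extension to Exponential Tails

Under an exponential tail, with high probability no round uses more than $O(\ln T)$ copies. Averaging them gives accuracy only $1/\sqrt{\ln T}$. It is better to use $K$ copies to evaluate a polynomial of degree $K$ without bias, through the product estimator of Cesa-Bianchi et al. (2010). No polynomial approximates the derivative of the hinge uniformly. It suffices, however, that the polynomial be an $O(1/K)$-approximate subgradient at every point.

**Theorem 3.** *Let $\ell_t(w,x)=\phi_t(\langle w,x\rangle)$ with $\phi_t$ convex and $1$-Lipschitz. There is a learner with $\Pr(N_t\ge n)\le2^{-n}$ for all $n$ and $\mathrm{Reg}(T)=O(T/\ln T)$, with an absolute constant.*

The learner is online gradient descent, and is described in Appendix C. Its rate cannot be improved, even in the plane.

**Theorem 4.** *Let $d\ge2$. For every learner with exponential-tail budget $B$, there is a sequence of examples with the hinge loss on which*
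$$\mathrm{Reg}(T)\ge\frac{T}{3600\,\lceil B\ln(2BT)\rceil}.$$

*Proof sketch.* We reuse the instances of Theorem 2, now matching $K\approx B\ln T$ moments. With probability at least one half, the learner never requests enough copies to distinguish the two laws. A construction based on the Fejér kernel places more than half the mass of each law on a single point, with the two points at least $1/K$ apart. Confusing them costs $\Omega(1/K)$ per round. ∎

## 6 Summary and Future Work

We determined the minimax regret of the hinge loss in online learning from noisy copies. It is governed by the tail of the number of copies. In fixed dimension, a bounded mean permits the noiseless rate $\sqrt T$ up to logarithms, a bounded $q$-th moment permits $T^{1-1/(2q)}$, and an exponential tail permits only $T/\ln T$.

Several questions remain. We do not know which of the logarithmic factors in Theorem 1 are necessary. Our guarantees are in expectation, for sequences fixed in advance, and high-probability bounds against adaptive adversaries would need further ideas. Finally, log-concave sampling is polynomial but slow, so a Newton-type method with the same guarantee would be more practical.

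## Appendix A: Properties of the Problem

Lemmas 1–4, used throughout the appendices, are standard and are stated in Appendix D.

**Proof of Claim 1.** We use the median-of-means selection of Hsu and Sabato (2016). Split the copies into $b$ blocks of size $36/r^2$. Call a block mean *good* if it is within $r/3$ of $x_t$. By Markov's inequality, each is good with probability at least $3/4$. By Hoeffding's inequality, more than half are good with probability at least $1-e^{-b/8}\ge1-T^{-2}$.

Select a block mean that is within $2r/3$ of more than half of the block means, or an arbitrary one if none qualifies. On the event above, every good mean qualifies. Every qualifying mean is within $2r/3$ of a good one, and hence within $r$ of $x_t$. Let $\hat x$ be the projection of the selected mean onto $\mathcal X$. Projection does not increase the distance to $x_t$, so $h=\ell_t(\cdot,\hat x)$ has the stated properties. ∎

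**Proof of Claim 2.** Let $Y=\langle g'-g,w-\mu\rangle$ with $w\sim p$. It is centered and log-concave, with standard deviation $s=\|g'-g\|_\Sigma$. We may assume $s>0$. For every $w\in\mathcal W$,
$$Y\le\langle g'-g,w-\bar w\rangle+2r\le h'(w)-h'(\bar w)-\langle g,w-\bar w\rangle+2r\le R(w)+8r.$$
Thus $p(Y>56r)\le0.22$. Lemma 1 gives $p(Y>s/8)\ge1/e-1/8>0.24$. Therefore $s/8\le56r$. ∎

## Appendix B: Proofs for Moment Budgets

**Proof of Proposition 1.** The function $\hat f_t$ is affine plus a nonnegative multiple of a convex function, so it is convex. If the last level bought is $j$, then $U\le\alpha_j$ and $N_t\le36b\sum_{i\le j}4^i\le48b\,4^j$. Hence
$$\mathbb E[N_t^q]\le\sum_{j=0}^J\alpha_j(48b)^q4^{qj}=1.$$

Condition on the previous rounds, and let $\mu,\Sigma$ be the mean and covariance of $p_t$. For the analysis, generate $w_t$, all of $h_0,\dots,h_J$, and all the probability estimates before drawing $U$. This does not change the law of the algorithm.

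Let $\tau$ be the first level whose estimate is at least $1/5$, and set $\chi=1$. If there is no such level, set $\tau=J$ and $\chi=0$. Both $\tau$ and $\chi$ are independent of $U$. Then $\hat f_t(w)=\langle G,w-w_t\rangle+H(w)$, where
$$G=\sum_{j\le\tau}\frac{\mathbb 1\{U\le\alpha_j\}}{\alpha_j}(g_j-g_{j-1}),\qquad H=\chi\,\frac{\mathbb 1\{U\le\alpha_\tau\}}{\alpha_\tau}R_\tau.$$

Let $\mathcal G$ be the event that $w_t$, all the $h_j$, and all the probability estimates have their stated accuracy. It does not depend on $U$, and it fails with probability at most $(2J+3)/T^2$. We first work on $\mathcal G$, and write $\mathbb E_U$ for the expectation over $U$ alone.

*The comparator.* We have $\mathbb E_U[G]=g_\tau$ and $\mathbb E_U[H]=\chi R_\tau\le R_\tau$. By (1),
$$\mathbb E_U[\hat f_t(u)]\le h_\tau(u)-h_\tau(w_t)\le f_t(u)-f_t(w_t)+2r_\tau.\tag{2}$$

*The mix loss.* By the Cauchy–Schwarz inequality,
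$$M_t\ge\langle G,\mu-w_t\rangle-\frac1{2\eta}\ln\mathbb E_{p_t}\big[e^{-2\eta\langle G,w-\mu\rangle}\big]-\frac1{2\eta}\ln\mathbb E_{p_t}\big[e^{-2\eta H}\big].\tag{3}$$
The first term has expectation $\langle g_\tau,\mu-w_t\rangle\ge-r_J$.

For the second term, let $1\le j\le\tau$. The estimate at level $j-1$ was below $1/5$, so $p_t(R_{j-1}>48r_j)\le0.22$. Also $\sup|h_j-h_{j-1}|\le3r_j$ and $\|w_t-\mu\|\le r_j$. Claim 2 gives
$$\|g_j-g_{j-1}\|_\Sigma\le448r_j.$$
The same bound holds for $j=0$, since $\Sigma\preceq I$.

The ratios $r_j/\alpha_j=\Lambda2^{(2q-1)j}$ at least double with $j$. If the last level bought is $i$, then $\|G\|_\Sigma\le896\,r_i/\alpha_i$. If no level is bought, then $G=0$. In all cases $2\eta\|G\|_\Sigma\le1792/4000<1/2$. By Lemma 1, the second term of (3), including its sign, is at least $-12\eta\|G\|_\Sigma^2$. Since $r_i^2/\alpha_i=\Lambda4^{(q-1)i}$ is nondecreasing,
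$$12\eta\,\mathbb E_U\|G\|_\Sigma^2\le12\eta\cdot896^2\sum_{i=0}^J\frac{r_i^2}{\alpha_i}\le12\eta\cdot896^2(J+1)\frac{r_J^2}{\alpha_J}\le2409(J+1)r_J.$$

The third term vanishes unless $\chi=1$ and $U\le\alpha_\tau$. In that case $p_t(R_\tau>24r_\tau)\ge0.18>1/6$. Put $z=48\eta r_\tau/\alpha_\tau$, so that $z\le1$. Using $H\ge0$ and $1-e^{-z}\ge z/2$,
$$\mathbb E_{p_t}\big[e^{-2\eta H}\big]\le1-\frac{1-e^{-z}}6\le e^{-z/12}.$$
The third term is then at least $z/(24\eta)=2r_\tau/\alpha_\tau$. Its expectation over $U$ is therefore at least $2\chi r_\tau$.

*Combining the bounds.* Since $(1-\chi)r_\tau\le r_J$, inequalities (2) and (3) give, on $\mathcal G$,
$$f_t(w_t)-f_t(u)-\mathbb E_U[M_t-\hat f_t(u)]\le2412(J+1)r_J.\tag{4}$$

Outside $\mathcal G$, the Lipschitz constant of $\hat f_t$ still has expectation at most $2(J+2)$ over $U$. Since $M_t\ge\min_{\mathcal W}\hat f_t$ and $\mathcal W$ has diameter $2$, the left side of (4) is at most $4J+10$. This case contributes at most
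$$\frac{(2J+3)(4J+10)}{T^2}\le\frac{30(J+1)^2}{T^2}\le30(J+1)r_J,$$
where we used $J+1\le T$ and $r_J\ge1/T$. Adding the two cases proves the proposition. ∎

**Proof of Theorem 1.** Let $u^*$ minimize $\sum_tf_t$, and let $u$ be uniform on $(1-\frac1T)u^*+\frac1T\mathcal W$. This subset of $\mathcal W$ has mass $T^{-d}$ under the uniform distribution $p_1$. Telescoping and Jensen's inequality give
$$\sum_tM_t=-\frac1\eta\ln\mathbb E_{p_1}\Big[e^{-\eta\sum_t\hat f_t}\Big]\le\frac{d\ln T}\eta+\mathbb E_u\Big[\sum_t\hat f_t(u)\Big].$$
Sum Proposition 1 over $t$, average over $u$, and use $\|u-u^*\|\le2/T$. We obtain
$$\mathrm{Reg}(T)\le\frac{d\ln T}\eta+2500(J+1)Tr_J+2.$$
By the choice of $J$, we have $4^{qJ}\le T/d$ and $r_J\le2(d/T)^{1/(2q)}$. Hence $d/\eta=4000\Lambda d\,4^{qJ}r_J\le4000\Lambda Tr_J$. Finally, $\Lambda=O(\ln^{q+1}T)$. ∎

**Proof of Proposition 2.** Let $n=\lceil T^{1/(q+1)}\rceil$. With probability $n^{-q}$, request $n$ copies and let $\hat x$ be the projection of their average onto $\mathcal X$. In that case, let $\hat g_t$ be $n^q$ times a subgradient of $\ell_t(\cdot,\hat x)$ at $w_t$. Otherwise let $\hat g_t=0$. Run gradient descent on these vectors.

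Then $\mathbb E[N_t^q]=1$ and $\mathbb E\|\hat g_t\|^2\le n^q$. Since $\mathbb E\|\hat x-x_t\|\le n^{-1/2}$, convexity gives
$$\mathbb E[f_t(w_t)-f_t(u)]\le\mathbb E\langle\hat g_t,w_t-u\rangle+2n^{-1/2}.$$
By Lemma 2, the regret is at most $\sqrt{n^qT}+2T/\sqrt n=O(T^{1-1/(2q+2)})$. ∎

### B.1 Lower Bounds for Moment Budgets

We state three claims, deduce Theorem 2, and then prove the claims.

**Claim 3.** *For every integer $K\ge1$, there are distributions $\nu_+,\nu_-$ on $[-1,1]$ and a number $s\in[\frac1{2K},\frac12]$ such that:*

1. *$\nu_+$ and $\nu_-$ have the same first $K$ moments;*
2. *$\nu_+(\{s\})\ge0.54$ and $\nu_-(\{-s\})\ge0.54$;*
3. *$\nu_+/9\le\nu_-\le9\nu_+$.*

**The instances.** Fix $K$, an integer $1\le k\le d-1$, and $\delta\in(0,\frac14]$ with $k\delta^2\le1$. Let $e_0,\dots,e_k$ be coordinate vectors. For $\sigma\in\{\pm\}^k$, generate i.i.d. examples as follows.

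- The label is $+1$ with probability $2/3$ and $-1$ otherwise, independently of everything else.
- With probability $2/3$, the round has type $0$. Then $x=e_0/2$ and there is no noise.
- Otherwise, the round has a uniformly random type $i\in[k]$. Draw $v\sim\nu_{\sigma_i}$ and set $x=(\frac12+\delta v)e_0+\frac12e_i$. In each copy, the $e_0$-coordinate is replaced by an independent Bernoulli variable with mean $\frac12+\delta v$.

The instances have norm at most one, and the noise is centered with variance at most $1/4$.

Let $\mathbb P_\sigma$ be the law of the transcript, which consists of the learner's random seed, the types, the labels and the requested copies. Let $\sigma^i$ be $\sigma$ with its $i$-th sign flipped. Let $\Delta$ be the average of $\mathrm{TV}(\mathbb P_\sigma,\mathbb P_{\sigma^i})$ over $\sigma$ and $i$.

**Claim 4.** *If $\Delta\le1/2$, then $\mathrm{Reg}(T)\ge T\delta/(900K)$ on some fixed sequence of examples.*

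**Claim 5.** *Let $K\ge q$. Given $v$, let $\epsilon_1,\epsilon_2,\dots$ be independent signs with mean $2\delta v$. Let $N$ be a stopping time for this sequence, and let $Q_\pm$ be the law of $(\epsilon_1,\dots,\epsilon_N)$ when $v\sim\nu_\pm$. Then*
$$\mathrm{KL}(Q_+,Q_-)\le C_q\,\delta^{2q}\,\mathbb E_+[N^q],$$
*where $C_q$ depends only on $q$. The same holds with $+$ and $-$ exchanged.*

**Proof of Theorem 2.** Set
$$K=\lceil q\rceil,\qquad k=\min\{d-1,\lfloor T^{1/(q+1)}\rfloor\},\qquad\delta=c_0\,(k/T)^{1/(2q)},$$
where $c_0\in(0,\frac14]$ satisfies $C_qBc_0^{2q}\le\frac12$. Then $\delta\le\frac14$ and $k\delta^2\le(k^{q+1}/T)^{1/q}\le1$.

Given the seed, the past, and the current type and label, $N_t$ is a stopping time for the copies of round $t$. Only rounds of type $i$ distinguish $\sigma$ from $\sigma^i$. The chain rule and Claim 5 give
$$\mathrm{KL}(\mathbb P_\sigma,\mathbb P_{\sigma^i})\le C_q\delta^{2q}\,\mathbb E_\sigma\Big[\sum_tN_t^q\,\mathbb 1\{\text{round }t\text{ has type }i\}\Big].$$
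The budget holds for every fixed sequence, hence also under $\mathbb P_\sigma$. So the average divergence over $i$ is at most $C_q\delta^{2q}BT/k\le1/2$. Pinsker's and Jensen's inequalities yield $\Delta\le1/2$. Claim 4 finishes the proof, because $k\ge\frac12\min\{d,T^{1/(q+1)}\}$. ∎

**Proof of Claim 3.** Consider the Fejér kernel
$$F(\theta)=\frac1{2K}\Big(\frac{\sin K\theta}{\sin(\theta/2)}\Big)^2.$$
It is an even, nonnegative trigonometric polynomial of degree $2K-1$, with mean one. Let $\theta_l=\frac\pi{6K}+\frac{2\pi l}{3K}$ for $0\le l<3K$. For a trigonometric polynomial of degree below $3K$, the average over these nodes equals the mean over the circle.

Therefore the weights $F(\theta_l)/(3K)$ on the points $\sin\theta_l$ define a probability distribution $\nu$. For $m\le K$, its $m$-th moment is $\frac1{2\pi}\int_{-\pi}^{\pi}F(\theta)\sin^m\theta\,d\theta$, which vanishes for odd $m$. So $\nu$ and its reflection $\nu'$ share their first $K$ moments.

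Let $s=\sin\theta_0$. By concavity of the sine on $[0,\pi/6]$, we have $\frac1{2K}\le s\le\frac12$. Moreover,
$$\nu(\{s\})\ge\frac1{6K^2}\cdot\frac{\sin^2(\pi/6)}{(\pi/(12K))^2}=\frac6{\pi^2}>0.6.$$
Take $\nu_+=0.9\nu+0.1\nu'$ and $\nu_-=0.1\nu+0.9\nu'$. ∎

**Proof of Claim 4.** Averaged over the label, the hinge loss of a prediction $a$ is
$$\tfrac23\big(\tfrac14-a\big)_++\tfrac13\big(\tfrac14+a\big)_+\ge\tfrac16+\tfrac13\big|a-\tfrac14\big|,$$
with equality when $a\ge-\frac14$. Write $w^{(i)}=\langle w,e_i\rangle$. In rounds of type $0$, we have $\langle w,x\rangle-\frac14=\frac12(w^{(0)}-\frac12)$. In rounds of type $i\geq 1$,
$$\langle w,x\rangle-\tfrac14=\big(w^{(0)}-\tfrac12\big)\big(\tfrac12+\delta v\big)+\tfrac12\big(\delta v+w^{(i)}\big).$$
Rounds of type $0$ contribute $\frac13|w^{(0)}-\frac12|$ to $\mathbb E|\langle w,x\rangle-\frac14|$. The first summand in the last display can reduce this expectation by at most the same amount. Hence the expected loss $L_\sigma$ satisfies
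$$L_\sigma(w)\ge\frac16+\frac1{18k}\sum_{i=1}^k\mathbb E_{v\sim\nu_{\sigma_i}}\big|\delta v+w^{(i)}\big|.$$
Equality holds at $u_\sigma=\frac12e_0-\delta s\sum_i\sigma_ie_i$, whose predictions are nonnegative. This point is in $\mathcal W$, since $k\delta^2s^2\le1/4$.

Now replace $u_\sigma^{(i)}$ by $w^{(i)}$. On the atom $v=\sigma_is$, the absolute value increases by exactly $|w^{(i)}+\sigma_i\delta s|$. Elsewhere it decreases by at most that amount. The atom has mass at least $0.54$, and $0.08/18=1/225$, so
$$L_\sigma(w)-L_\sigma(u_\sigma)\ge\frac1{225k}\sum_{i=1}^k\big|w^{(i)}+\sigma_i\delta s\big|.$$
Since $w_t$ is a function of the transcript,
$$\mathbb E_\sigma\big|w_t^{(i)}+\sigma_i\delta s\big|+\mathbb E_{\sigma^i}\big|w_t^{(i)}-\sigma_i\delta s\big|\ge2\delta s\big(1-\mathrm{TV}(\mathbb P_\sigma,\mathbb P_{\sigma^i})\big).$$
The example of round $t$ is independent of $w_t$. Summing over $t$ and averaging over $\sigma$, the expected regret against $u_\sigma$ is at least $T\delta s(1-\Delta)/225\ge T\delta/(900K)$. Some realization of the examples has at least this regret against its own best comparator. ∎

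**Proof of Claim 5.** We may assume $\mathbb E_+[N^q]<\infty$. Then $N$ is almost surely finite under both laws, by part 3 of Claim 3.

Fix a sign sequence of length $n\ge1$ with sum $S$. Given $v$, its probability is $2^{-n}A(v)$, where $A(v)=\prod_{l\le n}(1+2\delta v\epsilon_l)$. Define
$$1+Z=\frac{\int A\,d\nu_-}{\int A\,d\nu_+}\in\big[\tfrac19,9\big],\qquad\rho=2\delta\big(|S|+\sqrt n\big).$$

For complex $z$, we have $|1+z|\le\exp(\operatorname{Re}z+|z|^2/2)$. Thus, on the complex circle $|v|=1/\rho$,
$$|A(v)|\le\exp\big(2\delta|v||S|+2\delta^2|v|^2n\big)\le e.$$
By Cauchy's estimate, the coefficient of $v^m$ in $A$ has modulus at most $e\rho^m$. The constant coefficient is $1$.

Suppose $\rho\le1/8$. Then $A\ge1-e/7\ge1/2$ on $[-1,1]$. Since the first $K$ moments agree,
$$\Big|\int A\,d(\nu_+-\nu_-)\Big|\le2e\sum_{m>K}\rho^m\le7\rho^{K+1},$$
so $|Z|\le14\rho^{K+1}$. If $\rho>1/8$, we use $|Z|\le8$ instead. In both cases, and trivially for $n=0$,
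$$|Z|\le14\cdot8^q\min\{1,\rho\}^q.\tag{5}$$

Now evaluate $Z$ and $\rho$ on the stopped sequence. Then $1+Z=dQ_-/dQ_+$, so $\mathbb E_+[Z]=0$. The inequality $-\ln(1+Z)\le-Z+Z^2/(1+Z)$ gives
$$\mathrm{KL}(Q_+,Q_-)\le9\,\mathbb E_+[Z^2].\tag{6}$$

Given $v$, the process $D_n=\sum_{l\le n}(\epsilon_l-2\delta v)$ is a martingale with increments bounded by $2$. We have $\rho\le2\delta|D_N|+4\delta^2N+2\delta\sqrt N$ and $\min\{1,4\delta^2N\}\le2\delta\sqrt N$. Therefore
$$\min\{1,\rho\}\le2\delta|D_N|+4\delta\sqrt N.$$
Lemma 3, applied conditionally on $v$, bounds $\mathbb E_+|D_N|^{2q}$ by a constant times $\mathbb E_+[N^q]$. Substituting into (5) and (6) proves the claim. The argument is symmetric in the two laws. ∎

## Appendix C: Proofs for Exponential Tails

**Proof of Theorem 3.** Let $K=\lfloor\frac18\ln T\rfloor-1$. If $K<1$, then $T$ is bounded by an absolute constant and the statement is trivial.

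Let $\phi_t'$ be the right derivative of $\phi_t$, and let $\Theta$ have the density in Lemma 4. The function $\theta\mapsto\mathbb E[\phi_t'(\cos(\theta+\Theta))]$ is an even trigonometric polynomial of degree at most $K$. It therefore equals $P_t(\cos\theta)$ for a polynomial $P_t(a)=\sum_{m=0}^Kc_ma^m$, and $|P_t|\le1$ on $[-1,1]$.

For $a=\cos\theta$, let $\tilde a=\cos(\theta+\Theta)$, so that $\mathbb E|\tilde a-a|\le C/K$. For every $a'$, convexity and the Lipschitz property give
$$\phi_t(a')\ge\phi_t(\tilde a)+\phi_t'(\tilde a)(a'-\tilde a)\ge\phi_t(a)+\phi_t'(\tilde a)(a'-a)-2|\tilde a-a|.$$
Taking expectations,
$$\phi_t(a)-\phi_t(a')\le P_t(a)(a-a')+2C/K.\tag{7}$$

The Chebyshev coefficients of $P_t$ are at most $2$ in absolute value. By the three-term recurrence, the coefficients of the $m$-th Chebyshev polynomial have absolute sum at most $3^m$. Hence $\sum_m|c_m|\le3^{K+1}$.

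The learner runs gradient descent on the following vectors. With probability $2^{-(K+1)}$, it requests $K+1$ copies $z_0,\dots,z_K$ and sets
$$\hat g_t=2^{K+1}\Big(\sum_{m=0}^Kc_m\prod_{l=1}^m\langle w_t,z_l\rangle\Big)z_0.$$
Otherwise it requests nothing and sets $\hat g_t=0$. Clearly $\Pr(N_t\ge n)\le2^{-n}$.

By independence, $\mathbb E[\hat g_t\mid w_t]=P_t(\langle w_t,x_t\rangle)x_t$. Since $\mathbb E\|z_l\|^2\le2$, Minkowski's inequality gives
$$\mathbb E\|\hat g_t\|^2\le2^{K+1}\cdot9^{K+1}\cdot2^{K+1}=36^{K+1}.$$
Apply (7) with $a=\langle w_t,x_t\rangle$ and $a'=\langle u,x_t\rangle$, and then Lemma 2:
$$\mathrm{Reg}(T)\le6^{K+1}\sqrt T+\frac{2CT}K\le T^{3/4}+\frac{2CT}K=O\Big(\frac T{\ln T}\Big).\qquad∎$$

### C.1 Lower Bounds for Exponential Tails

**Proof of Theorem 4.** Use the instances of Appendix B.1 with $k=1$, $\delta=1/4$ and $K=\lceil B\ln(2BT)\rceil$.

Given $v$, the probability of any outcome of the first $K$ copies is a polynomial of degree at most $K$ in $v$. By Claim 3, these copies have the same joint law under $\nu_+$ and $\nu_-$. We can therefore couple the two instances so that they share the seed, the types, the labels, and the first $K$ copies of every round.

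The transcripts then agree unless, in the first instance, some round has $N_t>K$. This has probability at most $TBe^{-K/B}\le1/2$. Hence $\Delta\le1/2$, and Claim 4 gives regret at least $T/(3600K)$. ∎

## Appendix D: Useful Results

**Lemma 1.** *Let $Y$ be a centered log-concave real random variable with standard deviation $s>0$. Then $\Pr(Y>s/8)\ge1/e-1/8$. If $s\le1/2$, then also $\ln\mathbb E[e^Y]\le6s^2$.*

*Proof.* We use three facts from Lovász and Vempala (2007, Section 5): $\Pr(Y\ge0)\ge1/e$, the density of $Y$ is at most $1/s$, and $\Pr(|Y|>y)\le e^{1-y/s}$. The first two give the first statement. The third gives
$$\ln\mathbb E[e^Y]\le\mathbb E\big[e^{|Y|}-1-|Y|\big]\le\int_0^\infty(e^y-1)e^{1-y/s}\,dy=\frac{es^2}{1-s}\le6s^2.\qquad∎$$

**Lemma 2** (Zinkevich 2003). *Suppose $\mathbb E\|\hat g_t\|^2\le V$ for all $t$. Let $w_1=0$, and let $w_{t+1}$ be the projection of $w_t-\hat g_t/\sqrt{VT}$ onto $\mathcal W$. Then $\mathbb E\sum_t\langle\hat g_t,w_t-u\rangle\le\sqrt{VT}$ for every $u\in\mathcal W$.*

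**Lemma 3** (Burkholder 1973). *Let $D_n$ be a martingale with $D_0=0$ and increments bounded by $2$, and let $N$ be an almost surely finite stopping time. For every $q\ge1$, we have $\mathbb E|D_N|^{2q}\le C_q'\,\mathbb E[N^q]$, where $C_q'$ depends only on $q$.*

**Lemma 4** (Jackson kernel; DeVore and Lorentz 1993, Chapter 7). *For every $K\ge1$, there is an even trigonometric polynomial of degree at most $K$ that is a probability density on $[-\pi,\pi]$ and has first absolute moment at most $C/K$, where $C$ is an absolute constant.*
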